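\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Likelihood geometry of common-diagonal-effect models for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many maximum likelihood estimates a positive $n\times n$
contingency table can have under the common-diagonal-effect model in
mixture form. The answer is $2^{\sqrt{2n}+O(\log n)}$. The same holds for
local maxima, while the largest number of critical points inside the model
is $3^{\sqrt{2n}+O(\log n)}$. We also compute the maximum likelihood
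degree. It equals $3^n-3$ unless $n$ is a perfect square, in which case it
drops by a trinomial coefficient.
\end{abstract}

\section{Introduction} \label{intro}

A statistical model for an $n\times n$ contingency table is a subset of
the simplex
\begin{equation*}
\Delta=\Big\{P=(p_{i,j}) \ : \ p_{i,j}\geq 0 \ , \ \sum_{i,j}p_{i,j}=1\Big\}\, .
\end{equation*}
To fit the model to a table of counts $f=(f_{i,j})$, one maximizes on it
the log-likelihood
\begin{equation*}
\ell(P)=\sum_{i,j}f_{i,j}\log p_{i,j}\, .
\end{equation*}
Every global maximizer is called a maximum likelihood estimate (MLE). For
log-linear models the problem is concave and there is at most one
estimate, see \cite{birch}. For mixture models there may be several.

In Algebraic Statistics the difficulty of this problem is measured by the
maximum likelihood degree (ML degree), the number of complex critical
points of $\ell$ for generic data, see \cite{chks}, \cite{hks} and
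\cite{hs}. For mixtures of independence models, ML degrees were computed
numerically in \cite{hrs}, and the case of rank two was treated by
topological methods in \cite{rw}. On the toric side, \cite{amendola}
explain how the ML degree drops for special scalings, and \cite{cs}
characterize the quasi-independence models of ML degree one.

Less is known about the critical points which lie in the model. Multiple
maxima for latent class models are discussed in \cite{fhrz}, where the
symmetries of the data play an important role. The global maxima for a
particular $4\times 4$ table, the ``100 Swiss Francs problem'', were
determined in \cite{zjg}, and small binary latent class models are studied
through their boundary strata in \cite{allman}.

Here we consider the diagonal-effect models, which are used in rater
agreement analysis, see \cite{agresti}. In \cite{bcr}, Bocci, Carlini and
Rapallo compare four of them: the effect may be toric or of mixture type,
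and it may be free or common to all the diagonal cells. They study
invariants and inclusions, and they mention maximum likelihood estimation
as a topic for further research. Markov bases for the toric model with a
common effect are given in \cite{hty}, and the study of invariants is
extended to three raters in \cite{br}. For three of the four models,
concavity shows that a positive table has at most one local maximum. The
fourth is the mixture of independence with a uniform diagonal,
\begin{equation*}
P=\alpha\, rc^t+(1-\alpha)\,\mathrm{diag}(1/n,\ldots,1/n)\, .
\end{equation*}

Our question is how many estimates a table can have under this last model.
We prove that the largest number of MLEs of a positive table and the
largest number of local maxima are both $2^{\sqrt{2n}}$, up to factors
polynomial in $n$. For critical points inside the model the corresponding
number is $3^{\sqrt{2n}}$. These are a very small part of the complex
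critical points, since we show that the ML degree is
\begin{equation*}
3^n-3-\#\big\{\varepsilon\in\{-1,0,1\}^n \ : \
\varepsilon_1+\cdots+\varepsilon_n=\sqrt n\,\big\}\, .
\end{equation*}
In particular, the ML degree detects whether the number of categories is a
perfect square. To our knowledge, none of these numbers has been studied
before.

Section \ref{basic} contains the definitions and the two results that we
take from the literature. In Section \ref{equations} we reduce the
likelihood equations to $n$ cubics, and in Section \ref{degree} we count
their complex solutions. In Section \ref{upper} we bound the number of
solutions inside the model, and in Section \ref{lower} we construct tables
which attain the bounds up to polynomial factors. It would be interesting
to extend these results to more than two raters and to mixtures with
several independence components.

\section{Basic facts on diagonal-effect models and likelihood} \label{basic}

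Throughout the paper $n\geq 3$. Given a table $f$, we write
\begin{equation*}
u_i=f_{i,i}\, ,\quad a_i=\sum_{j\neq i}f_{i,j}\, ,\quad
b_i=\sum_{j\neq i}f_{j,i}\, ,\quad m=\sum_i a_i=\sum_i b_i\, ,\quad
N=m+\sum_i u_i\, .
\end{equation*}
The table is \emph{positive} if all its entries are positive. We allow
real entries. Rescaling $f$ changes neither critical points nor maxima, so
a rational table can always be replaced by a table of counts. Local maxima
are considered only at points where $\ell$ is finite.

\begin{definition}
Let $D=\mathrm{diag}(d_1,\ldots,d_n)$ be fixed, with $d_i>0$ and
$\sum_i d_i=1$. The model ${\mathcal M}_D$ consists of the matrices
\begin{equation} \label{model}
P=\alpha\, rc^t+(1-\alpha)D\, ,
\end{equation}
where $\alpha\in[0,1]$ and $r,c$ are probability vectors. When $d_i=1/n$
for all $i$, we denote it by ${\mathcal M}$. This is the
common-diagonal-effect model in mixture form of \cite{bcr}, Section 5.
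\end{definition}

\begin{remark}
In the open simplex, the other three models of \cite{bcr} consist of the
probability matrices obtained from a positive matrix of rank one by
multiplying its diagonal entries by $\gamma_1,\ldots,\gamma_n>0$. The
$\gamma_i$ are arbitrary in the toric model, equal in the toric model with
a common effect, and at least $1$ in the mixture model with free $D$. Each
condition is convex in logarithmic coordinates, and
$z\mapsto\sum f_{i,j}z_{i,j}-N\log\sum e^{z_{i,j}}$ is strictly concave
modulo constant matrices. Hence a positive table has at most one local
maximum in each of these models.
\end{remark}

Let $\Theta$ be the smooth variety of complex triples $(\alpha,r,c)$ such
that $\sum r_i=\sum c_i=1$, $\alpha\neq 0,1$, and the matrix
\eqref{model} has no zero entry. For distinct $i,j,k$ we have
$\alpha r_ic_i=p_{i,j}p_{k,i}/p_{k,j}$. Thus $P$ determines $\alpha rc^t$,
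and then $\alpha$, $r$ and $c$ by taking sums. These formulas identify
$\Theta$ with a dense open subset of the Zariski closure of
${\mathcal M}_D$.

We call a critical point of $\ell$ on $\Theta$ \emph{interior} if
$0<\alpha<1$ and $r,c$ are positive. For a positive table, a local maximum
is either an interior critical point or has $\alpha=1$. In the second case
it is the unique MLE of the independence model.

The next statement follows from Theorem 1.6 in \cite{hs} and generic
smoothness.

\begin{theorem} \label{generic}
Let $X$ be an irreducible subvariety of $\{\sum p_{i,j}=1\}$, and let
$X^\circ$ be a smooth dense open subset on which no coordinate vanishes.
For generic $f$, the critical points of $\ell$ on $X^\circ$ are finite in
number and have multiplicity one. Their number does not depend on
$X^\circ$, and is the ML degree of $X$.
\end{theorem}

We also need a bound for real zeros. Let
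$W(y_1,\ldots,y_j)$ denote the Wronskian, and let $Z(y)$ be the number of
distinct zeros of $y$ on a given interval. Recall that linearly
independent analytic functions have a non-zero Wronskian. The following
result goes back to P\'olya and to Voorhoeve and van der Poorten.

\begin{theorem}[\cite{kpt}, Theorem 8] \label{wronski}
If $y_1,\ldots,y_k$ are linearly independent real analytic functions on an
interval and $h$ is a non-zero real linear combination of them, then
\begin{equation*}
Z(h)\leq k\Big(1+\sum_{j=1}^k Z\big(W(y_1,\ldots,y_j)\big)\Big)-1\, .
\end{equation*}
\end{theorem}

\section{The likelihood equations} \label{equations}

As in the EM algorithm of \cite{dlr}, we take as unknowns the expected
numbers of agreements due to chance,
\begin{equation} \label{estep}
t_i=u_i\,\frac{\alpha r_ic_i}{p_{i,i}}\, ,\qquad\mbox{and we set}\qquad
s=m+t_1+\cdots+t_n\, .
\end{equation}

\begin{proposition} \label{reduction}
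Suppose that $N$ and all the $a_i,b_i,u_i$ are non-zero. The critical
points of $\ell$ on $\Theta$ correspond bijectively, and with the same
multiplicities, to the solutions $t\in{\mathbb C}^n$ of
\begin{equation} \label{cubics}
(a_i+t_i)(b_i+t_i)(u_i-t_i)-d_i\,t_i\,s(N-s)=0\, ,\qquad i=1,\ldots,n\, ,
\end{equation}
with $s(N-s)\neq 0$. The parameters are given by
\begin{equation} \label{mstep}
\alpha=\frac sN\, ,\qquad r_i=\frac{a_i+t_i}{s}\, ,\qquad
c_i=\frac{b_i+t_i}{s}\, .
\end{equation}
For a positive table, the interior critical points correspond to the
solutions with $0<t_i<u_i$ for all $i$.
\end{proposition}

\begin{proof}
We have
$\ell=m\log\alpha+\sum_i(a_i\log r_i+b_i\log c_i+u_i\log p_{i,i})$, so
\begin{equation*}
r_i\frac{\partial\ell}{\partial r_i}=a_i+t_i\, ,\qquad
c_i\frac{\partial\ell}{\partial c_i}=b_i+t_i\, ,\qquad
\frac{\partial\ell}{\partial\alpha}=\frac s\alpha-\frac{N-s}{1-\alpha}\, .
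\end{equation*}
Summing over $i$ shows that the Lagrange multipliers of $\sum r_i=1$ and
$\sum c_i=1$ are both equal to $s$. Hence the critical points are defined
in $\Theta\times{\mathbb C}^n$ by \eqref{estep} and \eqref{mstep}. Write
\eqref{estep} as $(u_i-t_i)\alpha r_ic_i=t_i(1-\alpha)d_i$. Substituting
\eqref{mstep} and multiplying by $Ns$ gives \eqref{cubics}.

The condition $\alpha\neq0,1$ becomes $s(N-s)\neq0$, and the other
conditions defining $\Theta$ are then automatic. Indeed, \eqref{cubics}
and $a_ib_iu_i\neq0$ force $t_i\neq0$. Therefore $r_ic_i\neq0$ and
$t_ip_{i,i}=u_i\alpha r_ic_i\neq0$. The last assertion is clear from
\eqref{estep} and \eqref{mstep}.
\end{proof}

To recognize maxima we use the variational description of EM, see
\cite{nh}. Consider the model ${\mathcal M}$ and a non-negative table with
$m>0$. For $t$ in the box ${\mathcal B}=\prod_i[0,u_i]$, let
$P(t)\in{\mathcal M}$ be the matrix with parameters \eqref{mstep}. Put
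$\varphi(x)=x\log x-x$, with $\varphi(0)=0$, and define on ${\mathcal B}$
the continuous function
\begin{equation*}
\Phi(t)=\sum_{i=1}^n F_i(t_i)+\Psi(s)\, ,
\end{equation*}
where
\begin{align*}
F_i(x)&=\varphi(a_i+x)+\varphi(b_i+x)+\varphi(u_i)-\varphi(x)-\varphi(u_i-x)\, ,\\
\Psi(s)&=\varphi(N-s)-\varphi(s)-\varphi(N)-(N-s)\log n\, .
\end{align*}
The derivatives are $F_i'=\log R_i$ and $\Psi'=-\log\theta$, with
\begin{equation*}
R_i(x)=\frac{(a_i+x)(b_i+x)(u_i-x)}{x}\, ,\qquad
\theta(s)=\frac{s(N-s)}{n}\, .
\end{equation*}
In this notation, \eqref{cubics} reads $R_i(t_i)=\theta(s)$.

\begin{lemma} \label{profile}
\begin{itemize}
\item[(a)] The MLEs are the matrices $P(t)$ such that $t$ maximizes $\Phi$
on ${\mathcal B}$. For a positive table, distinct maximizers give distinct
MLEs.
\item[(b)] If an interior critical point $P(t)$ of a positive table is a
local maximum of $\ell$ on ${\mathcal M}$, then $t$ is a local maximum of
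$\Phi$.
\end{itemize}
\end{lemma}

\begin{proof}
For parameters $\omega=(\alpha,r,c)$ and $t\in{\mathcal B}$, put
\begin{multline*}
Q(\omega,t)=s\log\alpha+(N-s)\log\frac{1-\alpha}{n}
+\sum_i\big((a_i+t_i)\log r_i+(b_i+t_i)\log c_i\big)\\
+\sum_i\big(\varphi(u_i)-\varphi(t_i)-\varphi(u_i-t_i)\big)\, ,
\end{multline*}
with $0\log0=0$. Jensen's inequality, applied to each term
$u_i\log p_{i,i}$, gives $Q(\omega,t)\leq\ell(\omega)$. When
$\ell(\omega)$ is finite, equality holds exactly for the $t$ in
\eqref{estep}, where $t_i=0$ if $u_i=0$. For fixed $t$, the unique
maximizer of $Q(\cdot,t)$ is \eqref{mstep}, and substitution shows that
the maximum is $\Phi(t)$.

Thus the maximizers of $\ell$ and of $\Phi$ are the two projections of the
set of maximizers of $Q$. For a positive table an MLE determines its
parameters, and these determine $t$ by \eqref{estep}. This proves (a). In
case (b), for $t'$ near $t$ we have
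$\Phi(t')\leq\ell(P(t'))\leq\ell(P(t))=\Phi(t)$.
\end{proof}

\begin{example} \label{small}
Seven observations are enough to lose uniqueness. The table on the left
has exactly the two MLEs on the right:
\begin{equation*}
f=\begin{pmatrix}3&1&0\\0&3&0\\0&0&0\end{pmatrix}\, ,\qquad
\frac1{14}\begin{pmatrix}3&2&0\\0&6&0\\0&0&3\end{pmatrix}\, ,\qquad
\frac1{14}\begin{pmatrix}6&2&0\\0&3&0\\0&0&3\end{pmatrix}\, .
\end{equation*}
Here $s=1+t_1+t_2$ and
$\partial\Phi/\partial t_i=\log\frac{3(1+t_i)(3-t_i)}{s(7-s)}$ for
$i=1,2$. Inspecting these derivatives, along the diagonal for the corner
$(3,3)$, leaves only the candidates $(0,\frac32)$, $(\frac32,0)$ and
$(1,1)$ in $[0,3]^2$. The first two give the matrices above, with
likelihood $11664/14^7$. The third gives the smaller value
$\frac{32768}{3}/14^7$.
\end{example}

\section{The maximum likelihood degree} \label{degree}

We first count complex solutions, for an arbitrary diagonal $D$. Define
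\begin{equation*}
\nu(D)=\#\Big\{\varepsilon\in\{-1,0,1\}^n \ : \
\sum_i\varepsilon_i\sqrt{d_i}=1\Big\}\, .
\end{equation*}

\begin{theorem} \label{mldeg}
The ML degree of ${\mathcal M}_D$ is $3^n-3-\nu(D)$.
\end{theorem}

\begin{proof}
Let $f$ be generic and put $S=t_1+\cdots+t_n$. Homogenizing
\eqref{cubics} with a variable $w$, we obtain $n$ cubics in
${\mathbb P}^n$:
\begin{equation} \label{homog}
(t_i+a_iw)(t_i+b_iw)(u_iw-t_i)-d_it_i(S+mw)\big((N-m)w-S\big)=0\, .
\end{equation}
By Theorem \ref{generic} and Proposition \ref{reduction}, the affine
solutions with $s(N-s)\neq0$ are simple and their number is the ML degree.
We show that there are exactly $3+\nu(D)$ other solutions, all simple. The
statement then follows from B\'ezout's theorem.

Consider first an affine solution with $s(N-s)=0$. Then
$t_i\in\{-a_i,-b_i,u_i\}$ for each $i$. For each of these $3^n$ choices
$s$ is a linear form in $f$, and by genericity it must be identically $N$
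or identically $0$. As $N-s=\sum(u_i-t_i)$, the first case occurs only for
$t=u$. In the second case, the coefficient of $f_{i,i}$ in $s$ shows that
no $t_i$ equals $u_i$. If $t_i=-a_i$ and $t_j=-b_j$ with $i\neq j$, the
coefficient of $f_{i,j}$ in $s$ is $-1$. We are left with the three
solutions $t=-a$, $t=-b$ and $t=u$.

At these points the Jacobian matrix of \eqref{cubics} is a diagonal matrix
plus a matrix of rank one, with determinant
\begin{equation*}
\kappa_1\cdots\kappa_n\Big(1-(N-2s)\sum_i\frac{d_it_i}{\kappa_i}\Big)\, .
\end{equation*}
Here $\kappa_i$ is, respectively, $(b_i-a_i)(u_i+a_i)$,
$(a_i-b_i)(u_i+b_i)$ and $-(u_i+a_i)(u_i+b_i)$. These are non-zero
polynomials in $f$. In each case $\kappa_1$ has a linear factor, $u_1+a_1$
or $u_1+b_1$, which divides neither $Nt_1$ nor any other $\kappa_i$. The
expression in brackets therefore has a pole, and is not identically zero.
So the three solutions are simple.

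Consider now a solution with $w=0$. The equations become
$t_i(d_iS^2-t_i^2)=0$. If $S=0$ all the $t_i$ vanish, so we may work in
the chart $S=1$. Then $t_i=\varepsilon_i\sqrt{d_i}$ with
$\varepsilon_i\in\{-1,0,1\}$ and $\sum\varepsilon_i\sqrt{d_i}=1$, which
gives $\nu(D)$ points. A tangent vector $(\dot t,\dot w)$ to the scheme
\eqref{homog} at such a point satisfies $\sum\dot t_i=0$ and
\begin{equation*}
\dot t_i=0\ \mbox{ if }\varepsilon_i=0\, ,\qquad
2\dot t_i=\big(u_i-a_i-b_i-(N-2m)t_i\big)\dot w\ \mbox{ if }\varepsilon_i\neq0\, .
\end{equation*}
Summing over $i$, we get
\begin{equation*}
\Big(\sum_{\varepsilon_i\neq0}(u_i-a_i-b_i)-(N-2m)\Big)\dot w=0\, .
\end{equation*}
If no $\varepsilon_i$ is zero, the linear form in brackets is $-m$. If
$\varepsilon_j=0$, it contains $f_{j,j}$ with coefficient $-1$. In both
cases it is non-zero for generic $f$. Hence $\dot w=0$ and $\dot t=0$, and
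the point is simple.
\end{proof}

\begin{corollary}
The ML degree of ${\mathcal M}$ is $3^n-3$ if $n$ is not a square. If
$n=k^2$, it is $3^n-3$ minus the coefficient of $x^k$ in $(x^{-1}+1+x)^n$.
\end{corollary}

The first values are the following.
\begin{center}
\begin{tabular}{c|ccccccc}
$n$ & 3 & 4 & 5 & 6 & 7 & 8 & 9\\ \hline
$\nu$ & 0 & 10 & 0 & 0 & 0 & 0 & 1554\\
ML degree & 24 & 68 & 240 & 726 & 2184 & 6558 & 18126
\end{tabular}
\end{center}

\section{Critical points inside the model} \label{upper}

From now on we work with ${\mathcal M}$. In this section $f$ is any
positive table, and all the constants in $O(\cdot)$ are absolute. We
regard $s$ as an independent variable and consider the plane cubics
\begin{equation*}
E_i(s,t)=(a_i+t)(b_i+t)(u_i-t)-\theta(s)\,t\, .
\end{equation*}
For $0<s<N$ we have $E_i(s,0)>0>E_i(s,u_i)$. So $E_i(s,\cdot)$ has one or
three roots in $(0,u_i)$, counted with multiplicity. An interior critical
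point consists of a value of $s$ and a choice of one such root for each
$i$, subject to $s=m+\sum t_i$. We show that each choice of roots
contributes few solutions, and then that few choices contribute at all.

Notice that $E_i$ is irreducible, in ${\mathbb C}(s)[t]$ and in
${\mathbb C}[s,t]$. Indeed, $-E_i$ is monic in $t$ with constant term
$-a_ib_iu_i\neq0$. A root in ${\mathbb C}(s)$ would thus be a non-zero
constant, which is impossible because $\theta$ is not constant. The
discriminant $\delta_i(s)$ of $E_i$ with respect to $t$ is therefore a
non-zero polynomial, of degree at most $6$. Put
$\delta=\delta_1\cdots\delta_n$.

The next lemma concerns a sum of $n$ algebraic functions, which may have
exponential degree over ${\mathbb C}(s)$. We control its zeros through
Wronskians, as \cite{kpt} and \cite{bklnz} do for sums of powers and
radicals of polynomials.

\begin{lemma} \label{zeros}
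Let $J\subset(0,N)$ be an open interval without zeros of $\delta$, and let
$\tau_1,\ldots,\tau_n$ be continuous real functions on $J$ with
$E_i(s,\tau_i(s))=0$. Then $h(s)=m+\sum_i\tau_i(s)-s$ has $O(n^4)$ zeros
in $J$.
\end{lemma}

\begin{proof}
The three roots of each $E_i$ are complex-valued analytic functions on
$J$. Together they generate a Galois extension of ${\mathbb C}(s)$. Its
group $G$ commutes with $d/ds$ and is transitive on the roots of each
$E_i$. These roots have the constant sum $u_i-a_i-b_i$. Hence the average
of $h$ over $G$ is a constant minus $s$, and $h\neq0$.

Let $V_0$ be the complex span of $1$ and $s$, and let $V_i$ be spanned by
$V_{i-1}$ and the roots of $E_i$. Each $V_i$ is $G$-stable, and
$\dim V_i/V_{i-1}\leq2$. When this dimension is $2$ we have
$\tau_i\notin V_{i-1}$ by transitivity, and we insert the space
$V_{i-1}+{\mathbb C}\tau_i$. Starting from the constants and omitting
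repetitions, we get a complete flag $U_1\subset\cdots\subset U_k=V_n$ with
$k\leq2n+2$. Each $U_j$ has at most three images under $G$. It is also
stable under complex conjugation, so there are real functions
$y_1,\ldots,y_k$ such that $y_1,\ldots,y_j$ is a basis of $U_j$ for all
$j$.

Fix $j$. For each image of $U_j$ under $G$, choose a basis among $1$, $s$
and the roots, and let $\Omega\neq0$ be the product of the Wronskians of
these bases. One of the factors is a constant multiple of
$W(y_1,\ldots,y_j)$. The group $G$ permutes the factors up to constants,
so $\Omega^{|G|}\in{\mathbb C}(s)$.

A root $\tau$ of $E_i$ satisfies $\tau'=-\partial_sE_i/\partial_tE_i$, and
$\pm\delta_i$ is the product of the values of $\partial_tE_i$ at the three
roots. By induction on $q$, the function $\delta_i^q\tau^{(q)}$ is a
polynomial in $s$ and the roots of $E_i$, hence integral over
${\mathbb C}[s]$. Each factor of $\Omega$ has at most three columns coming
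from $E_i$, and involves derivatives of order less than $k$. So
$\delta^{9k}\Omega$ is integral over ${\mathbb C}[s]$, and
$(\delta^{9k}\Omega)^{|G|}$ is a non-zero polynomial.

The Puiseux expansions at infinity of the roots, and hence of all their
derivatives, are $O(|s|)$. The degree of this polynomial is therefore at
most $|G|(54kn+3k)$. Every zero of $W(y_1,\ldots,y_j)$ in $J$ is a root of
it with multiplicity at least $|G|$. We obtain
$Z(W(y_1,\ldots,y_j))\leq54kn+3k=O(n^2)$, and Theorem \ref{wronski} gives
the result.
\end{proof}

To limit the choices of roots, we give to $t\in(0,u_i)$ the positive
\emph{weight}
\begin{equation*}
x_i(s,t)=\sqrt{\frac n2}\left(\frac{t+(a_i+b_i)/2}{s}+\frac{u_i-t}{N-s}\right)\, .
\end{equation*}
When $s=m+\sum t_i$, each of the two fractions sums to $1$ over $i$. Thus
every interior critical point satisfies
\begin{equation} \label{budget}
\sum_{i=1}^n x_i(s,t_i)=\sqrt{2n}\, .
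\end{equation}
The key fact is that the weights of the roots of a single cubic satisfy
Kraft's inequality, like the word lengths of a prefix code.

\begin{lemma} \label{kraft}
Let $0<s<N$, and suppose that $E_i(s,\cdot)$ has three roots
$\tau_1\leq\tau_2\leq\tau_3$ in $(0,u_i)$, with weights
$\xi_1,\xi_2,\xi_3$. Then
\begin{equation*}
2^{-\xi_1}+2^{-\xi_3}\leq1\qquad\mbox{and}\qquad
3^{-\xi_1}+3^{-\xi_2}+3^{-\xi_3}\leq1\, .
\end{equation*}
\end{lemma}

\begin{proof}
We drop the index $i$. Put $g_j=\tau_j+(a+b)/2$, $v_j=u-\tau_j$ and
$\rho=\sqrt{(N-s)/s}$, so that $\xi_j=(\rho g_j+v_j/\rho)/\sqrt{2\theta}$.
Since $\tau_1+\tau_2+\tau_3=u-a-b$, each $v_j$ is the sum of the two $g$'s
with the other indices. With $A=v_3$, $B=v_2$ and $g=g_1$, this gives
\begin{equation} \label{gv}
(g_1,g_2,g_3)=(g,\,A-g,\,B-g)\, ,\qquad (v_1,v_2,v_3)=(A+B-2g,\,B,\,A)\, ,
\end{equation}
where $0<A\leq B$ and $0<g\leq A/2$. Evaluating the cubic at $t=u$ gives
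$\theta u=v_1v_2v_3$. As $v_1<u$, we get $\theta\leq AB$. It is therefore
enough to prove the two inequalities for the smaller numbers
\begin{equation*}
y_j=\frac{\rho g_j+v_j/\rho}{\sqrt{2AB}}\, .
\end{equation*}
Fix $A,B,\rho$ and let $g$ vary in $[0,A/2]$ in \eqref{gv}. The $y_j$ are
affine in $g$, so both sums of exponentials are convex in $g$, and it
suffices to consider the endpoints. We use the inequality
$y_j^2\geq2g_jv_j/(AB)$.

For $g=A/2$ the products $g_jv_j$ are $AB/2$, $AB/2$ and
$A(B-A/2)\geq AB/2$. So all the $y_j$ are at least $1$, and both
inequalities hold.

For $g=0$ we have $g_2v_2=g_3v_3=AB$, so $y_2,y_3\geq1$. Moreover
$y_1y_j\geq v_1g_j/(2AB)$, that is,
\begin{equation*}
y_1y_2\geq\frac{A+B}{2B}\, ,\qquad y_1y_3\geq\frac{A+B}{2A}\geq1\, .
\end{equation*}
Hence $z=\frac12(1/y_2+1/y_3)$ satisfies $z\leq y_1$ and $z\leq1$.
Convexity on $[0,1]$ gives $3^{-y_1}\leq3^{-z}\leq1-2z/3$. Since
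$3^y\geq3y$ for $y\geq1$, we also have $3^{-y_2}+3^{-y_3}\leq2z/3$. This
proves the second inequality.

For the first one, we use $\log_2p\cdot\log_2(1-p)\leq1$ for $0<p<1$. To
see this, note that the left hand side is symmetric about $1/2$ and that
its derivative has the sign of $(1-p)\log(1-p)-p\log p$. This function is
concave on $[0,1/2]$ and vanishes at both ends, so the maximum is at
$p=1/2$. Taking $p=2^{-y_3}$ we obtain $-\log_2(1-p)\leq1/y_3\leq y_1$,
that is, $2^{-y_1}\leq1-2^{-y_3}$.
\end{proof}

\begin{theorem} \label{upperbound}
Under the model ${\mathcal M}$, every positive table has
$O(n^7\,3^{\sqrt{2n}})$ interior critical points and
$O(n^8\,2^{\sqrt{2n}})$ local maxima.
\end{theorem}

\begin{proof}
We first cut $(0,N)$ into pieces on which the relevant weights are almost
constant. For a constant $\gamma$, clearing denominators in
$x_i(s,t)=\gamma$ gives a curve of degree two. It meets the irreducible
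cubic $E_i=0$ in at most six points. Mark the $s$-coordinates in $(0,N)$
of these points, for all $i$ and all multiples $\gamma$ of $1/n$ in
$[0,\sqrt{2n}+1]$. Mark also the zeros of $\delta$. We call \emph{pieces}
the marked points and the open intervals into which they divide $(0,N)$.
There are $O(n^3)$ pieces.

On a piece, the distinct roots of $E_i$ in $(0,u_i)$ are given by at most
three continuous functions. A \emph{pattern} is a choice of one of them,
$\tau_i$, for each $i$. A pattern on a piece accounts for $O(n^4)$
critical points: this is Lemma \ref{zeros} for an interval, and is trivial
for a point.

Fix a piece and a point $s_0$ in it. If a pattern gives a critical point
at some $s$ in the piece, then each weight $x_i(s,\tau_i(s))$ is at most
$\sqrt{2n}$ by \eqref{budget}. By the choice of the marked points, it
differs from $x_i(s_0,\tau_i(s_0))$ by at most $1/n$. Hence
\begin{equation} \label{budget0}
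\sum_i x_i(s_0,\tau_i(s_0))\leq\sqrt{2n}+1\, .
\end{equation}
The number of patterns satisfying \eqref{budget0} is at most
\begin{equation} \label{count}
3^{\sqrt{2n}+1}\prod_{i=1}^n\ \sum_{\tau_i}3^{-x_i(s_0,\tau_i(s_0))}
\leq3^{\sqrt{2n}+1}\, .
\end{equation}
Here each sum is at most $1$, by Lemma \ref{kraft} if there is more than
one root and by positivity of the weight otherwise. This proves the first
bound.

Suppose that $E_i(s,\cdot)$ has three distinct roots in $(0,u_i)$. At the
middle one $\partial_tE_i>0$. Since $E_i=t(R_i-\theta)$, this means
$F_i''>0$. If a critical point uses middle roots for two indices $i$ and
$j$, then $\Phi$ has a positive second derivative in the direction
$e_i-e_j$, along which $s$ is constant. By Lemma \ref{profile}(b), the
point is not a local maximum.

So the pattern of a local maximum contains at most one middle root. There
are $n+1$ possibilities for its position or its absence, and every other
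index uses the smallest or the largest root. Repeating \eqref{count} in
base $2$, with the first inequality of Lemma \ref{kraft}, we find at most
$(n+1)2^{\sqrt{2n}+1}$ such patterns on each piece. There is at most one
further local maximum, with $\alpha=1$, and the second bound follows.
\end{proof}

\section{Tables with many estimates} \label{lower}

We now show that the constant $\sqrt2$ in the exponents is the right one.
The tables generalize Example \ref{small}. Let $L\geq2$ be even with
$L^2<2n$, and put
\begin{equation*}
\mu=\frac{L^2}{2n}<1\, .
\end{equation*}
Let $f(u,0)$ be the $n\times n$ table which has $L/2$ blocks
$\left(\begin{smallmatrix}u&1\\0&u\end{smallmatrix}\right)$ along the first
$L$ positions of the diagonal, and zeros elsewhere. Let $f(u,\eta)$ be
obtained by adding $\eta\geq0$ to every cell. For $i\leq L$ we have
$u_i=u+\eta$ and $\{a_i,b_i\}=\{(n-1)\eta,\,1+(n-1)\eta\}$. Thus
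$F_1=\cdots=F_L$, and $\Phi$ is invariant under all the permutations of
$t_1,\ldots,t_L$, although the table has fewer symmetries.

We tune $u$ so that, at a global maximum, half of these coordinates take
one value and half another. The device is the double tangent construction
familiar from the theory of phase transitions.

\begin{theorem} \label{manymle}
If $L$ is even and $4n/3\leq L^2<2n$, there is an $n\times n$ table of
positive integers with at least $\binom{L}{L/2}$ MLEs in ${\mathcal M}$.
\end{theorem}

\begin{proof}
Since $2/3\leq\mu<1$, the number $\sigma=2(1-\mu)/(2-\mu)$ lies in
$(0,1/2]$. Then $1<-\log(1-\sigma)/\sigma\leq2\log2$, and there is $T>0$
with
\begin{equation*}
\frac{\log(1+T)}{T}=2+\frac{\log(1-\sigma)}{\sigma}\, .
\end{equation*}
Put $u=T/\sigma$. These choices give
\begin{equation} \label{tuning}
2T\leq u\, ,\qquad \mu\Big(u-\frac T2\Big)=u-T\, ,\qquad
\log(1+T)-u\log\Big(1-\frac Tu\Big)=2T\, .
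\end{equation}
We first determine the maximizers of $\Phi$ for $f(u,0)$. For this table
$t_i=0$ when $i>L$, and $F=F_1$ satisfies
\begin{equation*}
F'(x)=\log\big((1+x)(u-x)\big)\, ,\qquad
F''(x)=\frac{u-1-2x}{(1+x)(u-x)}\, .
\end{equation*}
The last equation in \eqref{tuning} says that $\int_0^TxF''(x)\,dx=0$.
Integrating by parts, this means that the tangent line $\lambda$ to $F$ at
$T$ satisfies $\lambda(0)=F(0)$. It also shows that $F''$ changes sign in
$(0,T)$. So $F$ is strictly convex up to $(u-1)/2\in(0,T)$, and strictly
concave afterwards. It follows that $F\leq\lambda$ on $[0,u]$, with
equality only at $0$ and $T$, and that $F'(0)<F'(T)$. The last inequality
means $T<u-1$. Together with $2T\leq u$, it gives
\begin{equation} \label{threeT}
3T<2u-1\, .
\end{equation}

Let $\widehat F$ be equal to $\lambda$ on $[0,T]$ and to $F$ on $[T,u]$.
This function is concave and $\widehat F\geq F$. If $x$ is the mean of
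$t_1,\ldots,t_L$, then $s=L(x+\frac12)$ and $N-s=L(u-x)$. By Jensen's
inequality,
\begin{equation} \label{envelope}
\Phi(t)\leq H(x):=L\widehat F(x)+\Psi\big(L(x+\tfrac12)\big)\, .
\end{equation}
With $q(x)=(x+\frac12)(u-x)$ we have
$H'(x)/L=\widehat F'(x)-\log(2\mu q(x))$. By \eqref{tuning},
$F'(T)=\log(2\mu q(T/2))$. Therefore
\begin{equation*}
\frac{H'(x)}{L}=\log\frac{q(T/2)}{q(x)}\ \mbox{ on }[0,T]\, ,\qquad
\frac{H'(x)}{L}=\log\frac{1+x}{\mu(1+2x)}\ \mbox{ on }[T,u)\, .
\end{equation*}
The function $q$ is concave, and $q(T)-q(T/2)=T(2u-1-3T)/4>0$ by
\eqref{threeT}. So $H'$ is positive on $[0,T/2)$ and negative on
$(T/2,T]$. It remains negative on $[T,u)$, where it is decreasing. Thus
$T/2$ is the unique maximizer of $H$.

For $x=T/2$ we have $H(x)-\Phi(t)=\sum_{i\leq L}(\lambda(t_i)-F(t_i))$, so
equality holds in \eqref{envelope} exactly when every $t_i$ is $0$ or $T$.
Hence the maximizers of $\Phi$ are the $\binom{L}{L/2}$ points at which
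half of $t_1,\ldots,t_L$ equal $T$ and the others equal $0$.

Finally, take rational $u'$ close to $u$ and rational $\eta>0$ close to
$0$. The function $\Phi$ and the box ${\mathcal B}$ depend continuously on
the table. By compactness, every maximizer for $f(u',\eta)$ is close to
one of the points just found. So half of its first $L$ coordinates are
greater than $T/2$ and half are smaller. Permuting them, we obtain at
least $\binom{L}{L/2}$ maximizers. They give distinct MLEs by Lemma
\ref{profile}(a), and it remains to clear denominators.
\end{proof}

For instance, there are positive tables with at least $2$, $6$, $20$ and
$252$ estimates for $n=3$, $9$, $19$ and $51$, respectively. With another
value of $u$, the same family has many critical points.

\begin{proposition} \label{manycrit}
If $L$ is a positive multiple of $6$ and $L^2<2n$, there is an $n\times n$
table of positive integers with at least $L!/((L/3)!)^3$ interior critical
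points.
\end{proposition}

\begin{proof}
The function $\mu(2u+1)^2/9-u$ is negative at $u=1$ and positive for large
$u$. Taking a rational $u>1$ slightly greater than its largest zero, we
have
\begin{equation*}
u<\theta_1<\theta_*:=\frac{\mu(2u+1)^2}{9}<\theta_2<\frac{(u+1)^2}{4}
\end{equation*}
for suitable $\theta_1,\theta_2$. Consider $f(u,\eta)$ with $\eta>0$
rational and small.

As $\eta\to0$, the function $R_1$ converges pointwise on $(0,u)$ to
$(1+x)(u-x)$. This limit is less than $\theta_1$ at some
$x_0\in(0,(u-1)/2)$ and greater than $\theta_2$ at $(u-1)/2$. Moreover
$R_1(0^+)=+\infty$ and $R_1(u_1)=0$. So for small $\eta$ and every
$z\in[\theta_1,\theta_2]$, the equation $R_1=z$ has three distinct roots
in $(0,u_1)$. Their sum is $u_1-a_1-b_1$.

For $i>L$ we have $u_i=\eta<a_i+b_i$, so
$R_i'(x)=-2x+(u_i-a_i-b_i)-a_ib_iu_i/x^2$ is negative. Thus $R_i=z$ has a
unique root $t_i(z)$ in $(0,\eta)$, which is continuous in $z$.

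Assign each of the three roots of $R_1=z$ to $L/3$ of the first $L$
indices. Whatever the assignment, we obtain
\begin{equation*}
s(z)=m+\frac L3(u_1-a_1-b_1)+\sum_{i>L}t_i(z)\, .
\end{equation*}
As $\eta\to0$, we have $s(z)\to L(2u+1)/6$ uniformly in $z$, and
$N\to L(2u+1)/2$. Hence $\theta(s(z))\to\theta_*$ uniformly. For small
$\eta$, the intermediate value theorem gives $z\in(\theta_1,\theta_2)$
with $\theta(s(z))=z$. For this $z$ all the $L!/((L/3)!)^3$ assignments
solve \eqref{cubics}, and Proposition \ref{reduction} applies.
\end{proof}

We can now answer the question asked in the Introduction.

\begin{theorem} \label{main}
Consider the model ${\mathcal M}$ and all the $n\times n$ tables of
positive integers. As $n\to\infty$:
\begin{itemize}
\item[(i)] the largest number of MLEs is $2^{\sqrt{2n}+O(\log n)}$;
\item[(ii)] the largest number of local maxima is
$2^{\sqrt{2n}+O(\log n)}$;
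\item[(iii)] the largest number of interior critical points is
$3^{\sqrt{2n}+O(\log n)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Every MLE is a local maximum, so all the upper bounds follow from Theorem
\ref{upperbound}. For (i) and (ii), let $L$ be the largest even integer
with $L^2<2n$. Then $L\geq\sqrt{2n}-2$, and Theorem \ref{manymle} applies
for large $n$. It gives at least $\binom{L}{L/2}\geq2^L/(L+1)$ estimates.
For (iii), let $L$ be the largest multiple of $6$ with $L^2<2n$. Then
$L\geq\sqrt{2n}-6$, and Proposition \ref{manycrit} gives at least
$3^L/(L+1)^2$ interior critical points.
\end{proof}

We have not tried to optimize the powers of $n$ in Theorem
\ref{upperbound}. Theorem \ref{manymle} gives a number of estimates of
order $n^{-1/4}\,2^{\sqrt{2n}}$, and we leave open whether this is the
exact order of the maximum.

\begin{thebibliography}{99}

\bibitem[Agresti(1992)]{agresti}
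A.~Agresti. Modelling patterns of agreement and disagreement.
\emph{Stat. Methods Med. Res.} 1 (1992), 201--218.

\bibitem[Allman et~al.(2017)]{allman}
E.~S. Allman, H.~Ba\~nos, R.~Evans, S.~Ho\c{s}ten, K.~Kubjas, D.~Lemke,
J.~A. Rhodes and P.~Zwiernik. Maximum likelihood estimation of the latent
class model through model boundary decomposition. arXiv:1710.01696.

\bibitem[Am\'endola et~al.(2019)]{amendola}
C.~Am\'endola, N.~Bliss, I.~Burke, C.~R. Gibbons, M.~Helmer,
S.~Ho\c{s}ten, E.~D. Nash, J.~I. Rodriguez and D.~Smolkin. The maximum
likelihood degree of toric varieties. \emph{J. Symbolic Comput.} 92
(2019), 222--242.

\bibitem[Binyamini et~al.(2026)]{bklnz}
G.~Binyamini, A.~Kiro, A.~Logunov, D.~Novikov and D.~Zakharov. Estimating
the number of real zeros of linear combinations of radicals of
polynomials. arXiv:2609.02871.

\bibitem[Birch(1963)]{birch}
M.~W. Birch. Maximum likelihood in three-way contingency tables.
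\emph{J. Roy. Statist. Soc. Ser. B} 25 (1963), 220--233.

\bibitem[Bocci et~al.(2009)]{bcr}
C.~Bocci, E.~Carlini and F.~Rapallo. Geometry of diagonal-effect models
for contingency tables. arXiv:0908.0232.

\bibitem[Bocci and Rapallo(2018)]{br}
C.~Bocci and F.~Rapallo. Algebra and geometry of tensors for modeling
rater agreement data. arXiv:1802.08175.

\bibitem[Catanese et~al.(2006)]{chks}
F.~Catanese, S.~Ho\c{s}ten, A.~Khetan and B.~Sturmfels. The maximum
likelihood degree. \emph{Amer. J. Math.} 128 (2006), 671--697.

\bibitem[Coons and Sullivant(2020)]{cs}
J.~I. Coons and S.~Sullivant. Quasi-independence models with rational
maximum likelihood estimator. arXiv:2006.06832.

\bibitem[Dempster et~al.(1977)]{dlr}
A.~P. Dempster, N.~M. Laird and D.~B. Rubin. Maximum likelihood from
incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B}
39 (1977), 1--38.

\bibitem[Fienberg et~al.(2007)]{fhrz}
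S.~E. Fienberg, P.~Hersh, A.~Rinaldo and Y.~Zhou. Maximum likelihood
estimation in latent class models for contingency table data.
arXiv:0709.3535.

\bibitem[Hara et~al.(2008)]{hty}
H.~Hara, A.~Takemura and R.~Yoshida. A Markov basis for conditional test
of common diagonal effect in quasi-independence model for square
contingency tables. arXiv:0802.2603.

\bibitem[Hauenstein et~al.(2014)]{hrs}
J.~Hauenstein, J.~I. Rodriguez and B.~Sturmfels. Maximum likelihood for
matrices with rank constraints. \emph{J. Algebr. Stat.} 5 (2014), 18--38.

\bibitem[Ho\c{s}ten et~al.(2005)]{hks}
S.~Ho\c{s}ten, A.~Khetan and B.~Sturmfels. Solving the likelihood
equations. \emph{Found. Comput. Math.} 5 (2005), 389--407.

\bibitem[Huh and Sturmfels(2014)]{hs}
J.~Huh and B.~Sturmfels. Likelihood geometry. In \emph{Combinatorial
Algebraic Geometry}, Lecture Notes in Math. 2108, Springer, 2014.
arXiv:1305.7462.

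\bibitem[Koiran et~al.(2012)]{kpt}
P.~Koiran, N.~Portier and S.~Tavenas. A Wronskian approach to the real
$\tau$-conjecture. arXiv:1205.1015.

\bibitem[Neal and Hinton(1998)]{nh}
R.~M. Neal and G.~E. Hinton. A view of the EM algorithm that justifies
incremental, sparse, and other variants. In \emph{Learning in Graphical
Models}, Kluwer, 1998, 355--368.

\bibitem[Rodriguez and Wang(2015)]{rw}
J.~I. Rodriguez and B.~Wang. The maximum likelihood degree of mixtures of
independence models. arXiv:1505.06536.

\bibitem[Zhu et~al.(2008)]{zjg}
M.~Zhu, G.~Jiang and S.~Gao. Solving the 100 Swiss Francs problem.
arXiv:0809.4627.

\end{thebibliography}

\end{document}
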